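# Regulating Algorithms When Firms Choose What to Measure: A Worst-Case Welfare Foundation for Equal Opportunity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Welfare analysis is often taken to show that statistical fairness constraints are a mistake, and that regulators should instead audit algorithms and require thresholds on their predictions. We show that this conclusion can reverse when the firm chooses which characteristics to measure. A planner without transfers audits the firm's data perfectly. She knows neither the weights the firm puts on different groups nor what other data it could have collected, and she judges a regulation by its worst-case welfare. Our main result concerns two groups. Every regulation that always leaves some Pareto-efficient decision rule legal is weakly dominated by one that ignores the data and ties one group's true positive rate to the other's. Next, with any number of groups, consider regulations under which firms follow a test whose error rates are equal across groups. Among these, equality of opportunity is optimal for every welfare function, and for a utilitarian planner it is essentially the only one that is optimal at every dataset. Finally, with two groups, a utilitarian planner, a neutral type of firm and one known discriminatory type, every regulation is weakly dominated by a cap on the gap in true positive rates.

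## 1 Introduction

Two answers have been given to the question of how screening algorithms should be regulated. Computer scientists have proposed statistical constraints. A leading one is *equality of opportunity*, which requires that qualified members of every group be admitted at the same rate (Hardt, Price and Srebro, 2016). Rambachan, Kleinberg, Ludwig and Mullainathan (2020), henceforth RKLM, start from a social welfare function and find no role for such constraints. Their planner wants accurate predictions followed by a threshold. When a prejudiced firm builds the algorithm, she eliminates discrimination by auditing its data and training procedure. They leave the regulation problem with general policy instruments open.

An audit shows what the firm's data predict. It does not show what the firm chose not to measure. A firm that prefers one group can learn a great deal about that group and little about the other. Its predictions will be correct, its threshold will be common to both groups, and it may admit no one from the disfavored group.

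We add this choice to the RKLM model and let the planner use any regulation without transfers. The firm has a menu of datasets that it could collect, and it puts its own positive weight on qualified admits from each group. The planner can condition on everything about the dataset that is collected. She evaluates a regulation at each *baseline* dataset by the welfare it guarantees, whatever the firm's weights and whatever else is on its menu. She has no preference for any statistical property of the algorithm.

Our main result is that, with two groups, this planner arrives at a statistical fairness constraint. Call a regulation *non-wasteful* if it permits at least one Pareto-efficient decision rule at each dataset. Proposition 3 shows that every non-wasteful regulation is weakly dominated, at all baselines at once, by an *opportunity constraint*. Such a constraint requires the two true positive rates to lie on a fixed increasing curve, and it makes no use of the audit. The result holds for every continuous, strictly increasing, quasi-concave welfare function, and it reduces the planner's problem to the choice of a curve. Counterexamples show that neither non-wastefulness nor the restriction to two groups can simply be dropped.

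We then ask when the curve is the diagonal. Suppose that the firm's only information is a pass/fail test that has the same error rates in every group and passes exactly as many people as there are seats. A ban on disparate treatment leads every firm to admit those who pass. Proposition 5 shows, for any number of groups, that equality of opportunity dominates every regulation that handles these cases in this way. For a utilitarian planner, any other such regulation either produces the same outcomes or guarantees strictly less at some baseline. The planner's equity weights play no part in the optimal rule.

These results allow prejudice of any strength and in any direction. Section 5 returns to the two-group market of RKLM, with a utilitarian planner, a neutral type and one known discriminatory type. There, every regulation is dominated by a cap on the gap in true positive rates (Proposition 7). And however slight the prejudice, a regulation that handles unbiased tests as above and permits lotteries can eliminate discrimination only by equalizing those rates (Proposition 8).

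The closest earlier work is by Bergemann, Gan and Li (2026), who show that quotas are robustly optimal when an agent with an additive bias chooses what information to produce. Prejudice in RKLM is multiplicative, and a quota does not neutralize it. The observation that error-rate parity encourages firms to collect better data on all groups is due to Hardt, Price and Srebro (2016). Section 4.3 discusses these and other connections.

## 2 The Screening Decision and the Firm's Data

We write $|y|=\sum_g y_g$, and $e_g$ for the $g$-th unit vector. Vector inequalities are coordinatewise, and $\gg$ means strictly larger in every coordinate.

### 2.1 The population and the dataset

A unit mass of individuals is divided into finitely many groups, indexed by $g$. Each individual has a group $G$ and an outcome $Y\in\{0,1\}$, and is *qualified* if $Y=1$. Group $g$ has mass $p_g$, of which $q_g\in(0,p_g)$ is qualified. Let $Q=|q|$. The planner knows $p$ and $q$.

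A **dataset** $D$ is a joint distribution $P$ of $(G,W,Y)$ with this marginal on $(G,Y)$, where the characteristics $W$ take finitely many values. We assume that no characteristic is conclusive, so that
$$\theta(g,w)=P(Y=1\mid G=g,W=w)\in(0,1).$$
As in the algorithmic regime of RKLM, a firm that collects $D$ learns $\theta$ exactly. We do not impose their sufficiency and disadvantage conditions.

### 2.2 The screening decision

A decision rule $t(g,w)\in[0,1]$ may admit at most a known mass $C\in(0,1)$. Its **outcome** is the vector $y$ of qualified admits,
$$y_g=\sum_w \theta(g,w)\,t(g,w)\,P(g,w).$$
The true positive rate of group $g$ is $y_g/q_g$.

Let $N^D_g(y_g)$ be the fewest seats that yield $y_g$ qualified admits from group $g$. It is attained by admitting in descending order of $\theta$. Hence $N_g^D$ is convex and piecewise linear, has slopes $1/\theta>1$, and runs from $N_g^D(0)=0$ to $N_g^D(q_g)=p_g$. Conversely, every family of such functions comes from a dataset, with one value of $W$ for each linear piece.

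With $N^D(y)=\sum_g N_g^D(y_g)$, the feasible outcomes are
$$S(D)=\{y\in[0,q]: N^D(y)\le C\}.$$
An outcome is Pareto **efficient** at $D$ exactly when $N^D(y)=C$. Every feasible outcome has $|y|<\min\{C,Q\}$.

### 2.3 The social welfare function

Social welfare is $\Psi(y)$, where $\Psi$ is continuous, strictly increasing in each coordinate and quasi-concave, with $\Psi(0)=0$. RKLM take $\Psi(y)=\psi\cdot y$. We call the planner **utilitarian** if $\Psi(y)=|y|$.

## 3 The Social Planner's Regulation Problem

### 3.1 Firms and regulations

**Definition 1.** A **regulation** $R$ assigns to each dataset $D$ a nonempty compact set $R(D)\subseteq S(D)$ of permitted outcomes. It is **non-wasteful** if every $R(D)$ contains an efficient outcome.

Since $R$ may depend on $D$ in any way, the planner has a perfect audit. The definition covers bans on characteristics, mandated thresholds, quotas, and rules that depend on messages from the firm. It excludes transfers. Non-wastefulness says that, given the data in hand, the law never forces the firm to choose a rule that could be improved for one group at no cost to any other.

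A firm has a **taste** $\lambda\gg0$ and a finite **menu** of datasets. It chooses a dataset $D$ from its menu and an outcome $y\in R(D)$ to maximize $\lambda\cdot y$, which is the payoff in RKLM. Ties are broken in the planner's favor. The planner observes neither the taste nor the menu.

**Definition 2.** The **guarantee** $V_R(D)$ of $R$ at the **baseline** $D$ is the infimum of the welfare of the firm's choice, over all tastes and all menus that contain $D$. A regulation **dominates** another if its guarantee is at least as large at every baseline.

The planner need not know the baseline. A dominating regulation is weakly better under every prior over baselines.

### 3.2 Opportunity constraints

**Definition 3.** A **path** is a map $\gamma:[0,Q]\to[0,q]$ that is nondecreasing in each coordinate and satisfies $|\gamma(s)|=s$. The **opportunity constraint** $R^\gamma$ permits exactly the feasible outcomes that lie on $\gamma$. **Equality of opportunity** (EO) is the case $\gamma(s)=(s/Q)\,q$.

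Under an opportunity constraint, the overall true positive rate determines the rate of each group. A path is continuous, and $N^D$ increases strictly along it from $0$ to $1$. It therefore contains exactly one efficient outcome, which we denote by $y^\gamma(D)$. In particular, opportunity constraints are non-wasteful. We write $V_\gamma$ for the guarantee of $R^\gamma$.

**Proposition 1.** *Under $R^\gamma$, every firm chooses the largest of the outcomes $y^\gamma(D')$ over the datasets $D'$ on its menu, and $V_\gamma(D)=\Psi(y^\gamma(D))$. Conversely, if all firms with the same menu choose the same outcome under some regulation, then all chosen outcomes lie on one path.*

Under an opportunity constraint, a firm can get more qualified admits from its favored group only by moving up the path. Its taste then has no bearing on what it measures.

### 3.3 Algorithmic audits

In RKLM, audits lead every firm to apply a common threshold to $\theta$. Let $R^A$ mandate this rule directly, filling all seats and breaking ties at the threshold by a uniform lottery. For any given dataset, this is the utilitarian first best.

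**Example 1 (Hiring).** Let $p=(0.5,0.5)$, $q=(0.1,0.1)$ and $C=0.1$. One characteristic is informative only about group 0. It picks out a mass $0.05$ with $\theta=0.8$ and another mass $0.05$ with $\theta=0.75$. A second characteristic is informative only about group 1. It picks out a mass $0.05$ with $\theta=0.8$.

Under $R^A$, measuring both characteristics gives $(0.04,0.04)$, while measuring only the first gives $(0.0775,0)$. Any firm with $\lambda_0/\lambda_1>16/15$ drops the second characteristic, hires no one from group 1, and passes the audit. Under EO, dropping it gives $(0.016,0.016)$. Every firm therefore measures both, and the outcome is first best.

**Proposition 2.** *Suppose that the planner is utilitarian, there are $k$ groups of equal size with a common base rate $\mu=q_g/p_g$, and $C<1/k$. Then at every baseline,*
$$V_{R^A}(D)\le\max\{\mu C,\ V_{\mathrm{EO}}(D)/k\}.$$

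A pure lottery yields welfare $\mu C$. So in this setting, whenever audits guarantee more than a lottery, EO guarantees at least $k$ times as much as audits. This does not contradict RKLM, who hold the measured characteristics fixed.

## 4 Characterizing the Second-Best Regulation

### 4.1 Opportunity constraints are optimal

An opportunity constraint has a real cost. It will not shift seats toward a group even when the audit proves that its candidates are better. One would expect the planner to trade this cost against the benefit of aligned incentives, relaxing the constraint when the data are persuasive. Our main result is that no such compromise improves her guarantees.

**Proposition 3 (Main result).** *Suppose that there are two groups. For every non-wasteful regulation $R$ there is a path $\gamma$ such that*
$$V_\gamma(D)\ge V_R(D)\quad\text{for every dataset } D.$$

The regulation $R$ may be discontinuous and may treat statistically equivalent datasets differently. A single path does at least as well at every baseline, without looking at the data.

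The proof starts from the fact that a firm which cares almost only about one group will switch to any dataset that serves that group better. A guarantee at one dataset thus restricts what can be permitted at all others. If the guarantees at two datasets were incompatible with every path, there would be an outcome $x$, with welfare below both guarantees, that both datasets can achieve with seats to spare.

We degrade each dataset until $x$ is just efficient, and then deform one into the other. At every stage the regulation permits an efficient outcome on one side of $x$, and that side must also contain an outcome with high welfare. The side is different at the two ends. Yet it cannot switch, because high welfare on both sides would make $x$ inefficient.

Proposition 3 turns the second-best problem into the choice of a curve. Given a prior $\pi$ over baselines, let $F(y)=\pi\{D:y\in S(D)\}$ be the probability that $y$ is feasible. Let $\gamma_u$ be the point of $\gamma$ with welfare $u$.

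**Corollary 1.** *With two groups, some opportunity constraint maximizes the expected guarantee among all non-wasteful regulations. The maximum is*
$$\max_\gamma\int_0^{\Psi(q)}F(\gamma_u)\,du .$$
*If maximizers of $F$ on the level sets $\{\Psi=u\}$ can be chosen nondecreasing in $u$, they trace out an optimal path.*

When this monotonicity condition holds, the planner prescribes, at each level of welfare, the pair of true positive rates that firms are most likely to be able to reach.

Appendix B shows that Proposition 3 fails for wasteful regulations, and that it fails for three groups. Both restrictions can be removed if data projects are risky. Let a menu consist of *plans* $(D,\alpha)$. Under such a plan the program goes ahead with probability $\alpha\in(0,1]$, and otherwise no one is admitted. The planner does not observe $\alpha$, payoffs are evaluated in expectation, and the guarantee at $D$ ranges over menus that contain $(D,1)$.

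**Proposition 4.** *Suppose that plans are risky and $\Psi(y)=\psi\cdot y$. With any number of groups, every regulation is dominated by one that permits exactly the feasible outcomes in $\{\tau b:0\le\tau\le1\}$, for some $b\in[0,q]$. If the original regulation permits outcomes arbitrarily close to perfect classification, $y=q$, then it is dominated by EO.*

For the rest of the paper we return to riskless menus.

### 4.2 When is the optimal constraint equality of opportunity?

Let $\bar\tau=\min\{1,C/Q\}$. For $\tau\in[C,\bar\tau)$, the **unbiased test** $T_\tau$ is the dataset with one pass/fail characteristic and the following pass rates. In every group, the qualified pass with probability $\tau$, and the unqualified pass with probability
$$\varphi(\tau)=\frac{C-\tau Q}{1-Q}\in(0,\tau].$$
Exactly $C$ people pass, and admitting them gives the outcome $\tau q$.

**Definition 4.** A regulation **respects unbiased tests** if, for each $\tau\in[C,\bar\tau)$, we have $\tau q\in R(T_\tau)$ and $y\le\tau q$ for all $y\in R(T_\tau)$.

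This condition restricts a regulation only on a one-parameter family of datasets. It holds whenever the regulation bans the use of group membership at these datasets and allows the firm to admit those who pass. Indeed, a group-blind rule gives every group the same true positive rate, and that rate is at most $\tau$. EO satisfies the condition. So do $R^A$ and demographic parity when base rates are equal.

**Proposition 5.** *Allow any number of groups.*

1. *For every welfare function, EO dominates every regulation that respects unbiased tests.*
2. *Suppose that the planner is utilitarian. If a regulation respects unbiased tests and matches the guarantee of EO at every baseline, then every firm chooses the same outcome under it as under EO.*

Under EO the firm ranks each group by its most accurate prediction and applies group-specific thresholds. The conclusion of RKLM that equity preferences should not affect training therefore survives. But the thresholds are now set by parity, and the welfare weights drop out of them as well. A utilitarian planner and a strongly egalitarian planner choose the same regulation.

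The form of the optimal constraint follows the form of the prejudice. Suppose that firms may also weigh mistakes differently across groups. Let $f_g$ be the mass of unqualified admits from group $g$. Let the firm's payoff be $\lambda\cdot y-\kappa\cdot f$, with $\lambda,\kappa\gg0$ both unknown, and let regulations restrict the pair $(y,f)$. Write $o(\tau)=(\tau q,\ \varphi(\tau)(p-q))$.

**Proposition 6.** *In this model, with any number of groups, suppose that at each $T_\tau$ a regulation permits $o(\tau)$ and permits only pairs with $y\le\tau q$ and $f\ge\varphi(\tau)(p-q)$. Then it is dominated by the regulation that permits exactly the feasible pairs $o(\tau)$, $\tau\in[C,\bar\tau)$.*

The dominating regulation is *equalized odds*, the other criterion of Hardt, Price and Srebro (2016), with all seats filled.

**Remark 1.** EO need not be enforced exactly. Suppose that a regulation permits every feasible EO outcome and permits only outcomes whose true positive rates differ by at most $\varepsilon$. Let $\tau$ be the EO rate at the baseline. The firm's choice has $\lambda\cdot y\ge\tau\,\lambda\cdot q$, so some group's rate is at least $\tau$, and every group's rate is at least $\tau-\varepsilon$. Since $q$ is known, checking compliance requires one average per group, taken over admitted individuals, however many characteristics the firm uses.

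### 4.3 Connections to previous work

The idea that a robust mechanism should make the agent's preferences irrelevant is due to Frankel (2014). Bergemann, Gan and Li (2026) develop it for an agent who chooses among information structures unknown to the principal. Their agent's bias depends only on the action, so holding the distribution of actions fixed removes it. Here the bias attaches to qualified admits, which are also what the planner values, so the biased quantity cannot be held fixed. Under a quota, a prejudiced firm still prefers to learn about its favored group. Alonso, Gan and Hu (2026) obtain convex delegation sets from a different kind of uncertainty about preferences, and Frankel (2021) studies the delegation of applicant selection to a biased manager.

Taking the worst case over unknown additional options follows Carroll (2015), and the proof of Proposition 4 adapts his use of lotteries. Dai and Toikka (2022) find that robust team contracts make the members' pay move together, much as our constraints make the groups' outcomes move together. The permitted set in Proposition 7 is in the spirit of Armstrong and Vickers (2010). The outcomes $y^\gamma(D)$ are the monotone path solutions of bargaining theory (Kalai, 1977; Thomson and Myerson, 1980), and Proposition 1 is essentially their monotonicity property. That literature takes monotonicity as an axiom. Proposition 3 derives it from welfare maximization over regulations that need not satisfy it.

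Within algorithmic fairness, Corbett-Davies et al. (2017) point out that one can discriminate with calibrated scores by discarding information. Elzayn and Fish (2020) and Fu et al. (2022) study how given fairness rules affect costly learning. Liang, Lu and Mu (2022) let the regulator choose the inputs, and Blattner, Nelson and Spiess (2021) study audits of limited complexity. Jung et al. (2020) justify equal error rates through the incentives of the people being classified. To our knowledge, earlier work has not shown that constraints on true positive rates are optimal regulations of the firm.

## 5 Regulating a Known and Bounded Prejudice

Section 4 guards against every taste. We now consider the market of RKLM. There are two groups and two tastes: neutral firms have $\lambda=(1,1)$, and discriminators have a known $\bar\lambda$ with $\bar\lambda_0>\bar\lambda_1>0$. The planner is utilitarian. Each type has its own guarantee, defined by taking the worst case over menus only. Let
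$$\Delta(y)=\frac{y_0}{q_0}-\frac{y_1}{q_1}$$
be the gap in true positive rates.

**Proposition 7.** *In this market, for every regulation, wasteful or not, there is a function $c$ with the following property. The regulation that permits exactly the feasible outcomes with $\Delta(y)\le c(|y|)$ guarantees at least as much, for both types and at every baseline.*

Whatever the share of discriminators and the prior over baselines, the planner loses nothing by ignoring the audit and capping the gap. Proposition 7 uses the assumption that ties are broken in her favor. Opportunity constraints do not need that assumption, since they leave no ties between distinct outcomes.

RKLM measure discrimination by whether the two types make different decisions in the same circumstances. Accordingly, say that a regulation **eliminates discrimination** if, at every menu, some outcome is optimal for both types.

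**Proposition 8.** *In this market, suppose that a regulation respects unbiased tests and always permits the uniform lottery, whose outcome is $Cq$. If it eliminates discrimination, then at every menu the common optimal outcome has $\Delta(y)=0$ and is at most the EO outcome in both coordinates. EO itself has all three properties.*

This holds however close $\bar\lambda_0/\bar\lambda_1$ is to one. When firms choose what to measure, a planner who restricts herself to these regulations and wants to end discrimination must equalize true positive rates.

## 6 Conclusion

When firms choose their data, a planner who cares only about outcomes has a reason to impose a statistical fairness constraint. With two groups, the best worst-case guarantees among non-wasteful regulations come from a constraint on true positive rates alone. Among regulations that respect unbiased tests, they come from equality of opportunity.

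The results concern guarantees. A planner who was confident that firms are neutral would not impose these constraints, which can be costly when one group is hard to predict. We have also assumed that the outcome of interest is measured correctly, that collecting a dataset on the menu is costless, and that transfers are unavailable. Two problems remain open within the model: the optimal regulation when prejudice is bounded but may run in either direction, and the optimal non-wasteful regulation for three or more groups without the assumptions of Propositions 4 and 5.

## References

Alonso, R., T. Gan and J. Hu (2026). Robust delegation. arXiv:2612.19784.

Armstrong, M. and J. Vickers (2010). A model of delegated project choice. *Econometrica* 78.

Bergemann, D., T. Gan and Y. Li (2026). Managing persuasion robustly: The optimality of quota rules. arXiv:2310.10024.

Blattner, L., S. Nelson and J. Spiess (2021). Unpacking the black box: Regulating algorithmic decisions. arXiv:2110.03443.

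Carroll, G. (2015). Robustness and linear contracts. *American Economic Review* 105.

Corbett-Davies, S., E. Pierson, A. Feller, S. Goel and A. Huq (2017). Algorithmic decision making and the cost of fairness. *KDD*.

Dai, T. and J. Toikka (2022). Robust incentives for teams. *Econometrica* 90.

Elzayn, H. and B. Fish (2020). The effects of competition and regulation on error inequality in data-driven markets. *Conference on Fairness, Accountability, and Transparency*.

Frankel, A. (2014). Aligned delegation. *American Economic Review* 104.

Frankel, A. (2021). Selecting applicants. *Econometrica* 89.

Fu, R., M. Aseri, P. V. Singh and K. Srinivasan (2022). "Un"fair machine learning algorithms. *Management Science* 68.

Hardt, M., E. Price and N. Srebro (2016). Equality of opportunity in supervised learning. arXiv:1610.02413.

Jung, C., S. Kannan, C. Lee, M. Pai, A. Roth and R. Vohra (2020). Fair prediction with endogenous behavior. arXiv:2002.07147.

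Kalai, E. (1977). Proportional solutions to bargaining situations: Interpersonal utility comparisons. *Econometrica* 45.

Liang, A., J. Lu and X. Mu (2022). Algorithm design: Fairness and accuracy. Working paper.

Rambachan, A., J. Kleinberg, J. Ludwig and S. Mullainathan (2020). An economic approach to regulating algorithms. Version of February 16; later issued as NBER Working Paper 27111.

Thomson, W. and R. Myerson (1980). Monotonicity and independence axioms. *International Journal of Game Theory* 9.

## A Proofs of Main Results

We use two elementary facts.

**Separation.** *If $x\in[0,q]$ and $x\notin S(D)$, then some $\lambda\gg0$ satisfies $\lambda\cdot x>\max_{y\in S(D)}\lambda\cdot y$.*

The set $S(D)$ is compact, convex and downward closed in $[0,q]$. The set of vectors lying below some point of $S(D)$ is therefore closed and convex, and it excludes $x$. Strict separation gives a nonnegative $\lambda$, which can be perturbed to be positive.

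**Extension.** *Every totally ordered subset of $[0,q]$ lies on a path.*

Add $0$ and $q$ and take the closure, which is still totally ordered. On this set, $y\mapsto|y|$ is injective, with compact image and a nondecreasing inverse. Extend the inverse linearly across the gaps in the image.

### Proof of Proposition 1

Points on a path are totally ordered, and every taste strictly prefers the larger of two distinct points. The largest permitted point at $D'$ is $y^\gamma(D')$. This gives the firm's choice. Adding datasets to the menu $\{D\}$ can only raise that choice, which gives the guarantee.

For the converse, let $y(D)$ be the common choice from $\{D\}$. Suppose that $y_g(D)>y_g(D')$ and $y_h(D)<y_h(D')$. Then tastes near $e_g$ and tastes near $e_h$ choose different outcomes from $\{D,D'\}$, a contradiction. So the outcomes $y(D)$ are totally ordered, and they lie on a path by extension.

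Finally, let $y\in R(D)$ be the common choice from a larger menu containing $D$. Then $\lambda\cdot y=\lambda\cdot y(D)$ for every $\lambda\gg0$, so $y=y(D)$. ∎

### Proof of Proposition 2

Let $y$ be the outcome mandated at $D$, and let $g$ minimize $y_g$. The outcome $(y_g,\dots,y_g)\le y$ is feasible and has equal true positive rates. Hence $V_{\mathrm{EO}}(D)\ge k y_g$.

We have $y_g<C$. Since $C<p_g$, we also have $y_g<q_g$ and $\mu C<q_g$. So we can choose $\theta$ with
$$\max\{\mu C,y_g\}<\theta C<\min\{C,q_g\}.$$
Let $D'$ flag a mass $C$ of group $g$ with success probability $\theta$ and reveal nothing else. Everyone else has success probability at most $\mu<\theta$, so $R^A$ mandates $\theta C e_g$. A firm with a taste near $e_g$ and the menu $\{D,D'\}$ chooses $D'$. Thus $V_{R^A}(D)\le\theta C$. Now let $\theta C$ decrease to $\max\{\mu C,y_g\}$. ∎

### Proof of Proposition 3

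Write $V=V_R$. For each dataset, define
$$K(D)=\{z\in S(D):\Psi(z)\ge V(D)\},\qquad \beta_g(D)=\max_{z\in K(D)}z_g .$$
The set $K(D)$ is compact. It contains every firm's choice from the menu $\{D\}$, so it is nonempty.

**Step 1.** *If $y\in R(D')$ and $y_g>\beta_g(D)$, then some $z\in S(D')$ has $z_g\ge y_g$ and $\Psi(z)\ge V(D)$.*

Let $\lambda^n=e_g+\frac1n e_{1-g}$. The choice of this firm from $\{D\}$ lies in $K(D)$, so its best payoff at $D$ is at most $\beta_g(D)+1/n$. For large $n$ this is less than $y_g\le\lambda^n\cdot y$.

From the menu $\{D,D'\}$, the firm therefore chooses some $z^n\in R(D')$ with $\lambda^n\cdot z^n\ge y_g$. This menu contains $D$, so $\Psi(z^n)\ge V(D)$. Any limit point of $(z^n)$ has the required properties.

**Step 2.** *Let $z^0,z^1\in S(D)$ and $x\in[0,q]$. Suppose that $z^g_g\ge x_g$ and $\Psi(z^g)\ge u\ge\Psi(x)$ for $g=0,1$. Then some $z\in S(D)$ has $z\ge x$ and $\Psi(z)\ge u$.*

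The segment from $z^0$ to $z^1$ lies in $S(D)$, and $\Psi\ge u$ on it by quasi-concavity. So no point of the segment satisfies $z\ll x$. The closed sets $\{z_0\ge x_0\}$ and $\{z_1\ge x_1\}$ thus cover the segment, and each meets it. Since the segment is connected, they have a common point on it.

**Step 3.** *For any two datasets $D^0$ and $D^1$,*
$$\Psi\big(\beta_0(D^0),\beta_1(D^1)\big)\ge\min\{V(D^0),V(D^1)\}.$$

Let $b=(\beta_0(D^0),\beta_1(D^1))$, let $u$ be the minimum on the right, and suppose that $\Psi(b)<u$.

The set $K(D^0)$ contains a point $z$ with $z_0=b_0$. Since $\Psi(z)\ge u>\Psi(b)$, it has $z_1>b_1$. Hence $b_1<q_1$ and $N^{D^0}(b)<C$. Symmetrically, $b_0<q_0$ and $N^{D^1}(b)<C$. By continuity we can fix $x\in[0,q]$ with
$$x\gg b,\qquad \Psi(x)<u,\qquad N^{D^0}(x)<C,\qquad N^{D^1}(x)<C .$$
The definition of $b_g$ gives the following, for $g=0,1$.

> $(*)$ If $S(D')\subseteq S(D^g)$, then no $z\in S(D')$ has both $z_g>b_g$ and $\Psi(z)\ge V(D^g)$.

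Let $D^\emptyset$ be the dataset with no characteristics. Its seat functions are linear, so convexity gives $N^{D^\emptyset}\ge N^D$, and hence $S(D^\emptyset)\subseteq S(D)$, for every $D$. By $(*)$ and Step 1, every outcome in $R(D^\emptyset)$ is at most $b$. One of these outcomes is efficient, because $R$ is non-wasteful. Therefore $N^{D^\emptyset}(x)>C$.

A convex combination of the seat functions of two datasets, taken group by group, is again the family of seat functions of a dataset. For $g=0,1$, let $E^g$ be the combination of $D^g$ and $D^\emptyset$ for which $N^{E^g}(x)=C$. Since $N^{E^g}\ge N^{D^g}$, we have $S(E^g)\subseteq S(D^g)$.

For $r\in(0,1)$, let $E^r$ be the combination of $E^0$ and $E^1$ with weights $1-r$ and $r$. Then $N^{E^r}(x)=C$ for all $r\in[0,1]$. Define
$$I_g=\big\{r\in[0,1]:\ \text{some } z\in S(E^r)\text{ has } z_g\ge x_g\text{ and }\Psi(z)\ge V(D^g)\big\}.$$
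These two sets have four properties.

- *They are closed.* The box $[0,q]$ is compact, and $N^{E^r}(z)$ is jointly continuous in $(r,z)$.
- *They cover $[0,1]$.* Some $y\in R(E^r)$ has $N^{E^r}(y)=C=N^{E^r}(x)$. So $y_g\ge x_g>\beta_g(D^g)$ for some $g$, and Step 1 gives $r\in I_g$.
- *They are disjoint.* If $r$ lay in both, Step 2 would give $z\in S(E^r)$ with $z\ge x$ and $\Psi(z)\ge u>\Psi(x)$. Then $z\neq x$, so $N^{E^r}(z)>N^{E^r}(x)=C$, which is impossible.
- *Neither is all of $[0,1]$.* By $(*)$, $0\notin I_0$ and $1\notin I_1$.

This contradicts the connectedness of $[0,1]$.

**Step 4.** *Constructing the path.*

For each $u$ in the range of $V$, define $a(u)\in[0,q]$ by
$$a_g(u)=\inf\{\beta_g(D):V(D)\ge u\}.$$
The vector $a(u)$ is nondecreasing in $u$. Apply Step 3 along sequences of datasets that approach the two infima. By continuity of $\Psi$, we get $\Psi(a(u))\ge u$. By extension, there is a path $\gamma$ that contains every $a(u)$.

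Fix $D$ and let $u=V(D)$. Since $\Psi(0)=0\le u\le\Psi(a(u))$, the path contains a point $x\le a(u)$ with $\Psi(x)=u$. Choose $z^g\in K(D)$ with $z^g_g=\beta_g(D)$. Then $z^g_g\ge a_g(u)\ge x_g$ and $\Psi(z^g)\ge u$.

By Step 2, $x$ lies below a point of $S(D)$, so $x\in S(D)$. Hence $y^\gamma(D)\ge x$, and Proposition 1 gives $V_\gamma(D)\ge\Psi(x)=V(D)$. ∎

### Proof of Corollary 1

By Proposition 3 it suffices to optimize over paths. We have $V_\gamma(D)\ge u$ exactly when $\gamma_u\in S(D)$. Integrating over $u$ and $D$ gives the formula.

Paths are 1-Lipschitz in the $\ell^1$ norm and form a closed set under uniform convergence, so the set of paths is compact. If $\gamma^n\to\gamma$, then every limit point of $y^{\gamma^n}(D)$ lies on $\gamma$ and is efficient at $D$, so it equals $y^\gamma(D)$. By bounded convergence the expected guarantee is continuous in $\gamma$, and the maximum is attained.

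A nondecreasing family of maximizers of $F$ lies on a path by extension. That path maximizes the integrand at every $u$. ∎

### Proof of Proposition 4

Let $b$ maximize $\psi\cdot y$ over the closure of $\bigcup_{D'}R(D')$. If this closure contains $q$, then $b=q$. If $b=0$ the claim is trivial, so assume that $b\ne0$.

Fix $D$, and let $\tau$ be the largest number in $[0,1]$ with $\tau b\in S(D)$. Under the proposed regulation, every expected outcome is a multiple of $b$, and every firm chooses the largest multiple available. Its guarantee at $D$ is therefore $\tau\,\psi\cdot b$.

Under $R$, welfare never exceeds $\psi\cdot b$, which settles the case $\tau=1$. Otherwise take $\alpha\in(\tau,1)$. By separation, some $\lambda\gg0$ has $\alpha\,\lambda\cdot b>\max_{S(D)}\lambda\cdot y$. The same inequality holds with $b$ replaced by some nearby $y'\in R(D')$.

A firm with this taste and the menu $\{(D,1),(D',\alpha)\}$ chooses the second plan. Expected welfare is then at most $\alpha\,\psi\cdot b$. Now let $\alpha$ decrease to $\tau$. ∎

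### Proof of Proposition 5

Write the efficient EO outcome at $D$ as $\tau(D)q$. The uniform lottery is feasible, and feasible outcomes have $|y|<\min\{C,Q\}$. Hence $C\le\tau(D)<\bar\tau$. Also $\tau(T_\tau)=\tau$, because admitting those who pass is efficient.

**Part 1.** Take $\tau\in(\tau(D),\bar\tau)$. Then $\tau q\notin S(D)$, so some $\lambda\gg0$ strictly prefers $\tau q$ to every point of $S(D)$. Given the menu $\{D,T_\tau\}$, this firm chooses $\tau q$. Thus $V_R(D)\le\Psi(\tau q)$. Letting $\tau$ decrease to $\tau(D)$ gives $V_R(D)\le V_{\mathrm{EO}}(D)$.

**Part 2.** Fix $D$, and normalize tastes to lie in $\Lambda=\{\lambda\gg0:\lambda\cdot q=1\}$. Let $y^\lambda$ be the choice from $\{D\}$, and set
$$h(\lambda)=\max_{y\in R(D)}\lambda\cdot y=\lambda\cdot y^\lambda,\qquad \rho(\lambda)=|y^\lambda|/Q .$$
Since $V_R(D)=\tau(D)Q$, we have $\tau(D)\le\rho(\lambda)<\bar\tau$.

We claim that $h(\lambda)\le\rho(\lambda)$. If not, choose $\tau$ with $\rho(\lambda)<\tau<\min\{h(\lambda),\bar\tau\}$. The test $T_\tau$ pays this firm $\tau<h(\lambda)$, so it chooses $D$ from the menu $\{T_\tau,D\}$. Then
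$$V_R(T_\tau)\le\rho(\lambda)Q<\tau Q=V_{\mathrm{EO}}(T_\tau),$$
contrary to the hypothesis.

Let $\lambda^\circ=(1/Q,\dots,1/Q)\in\Lambda$. For every $\lambda\in\Lambda$,
$$h(\lambda)\le\rho(\lambda)=\lambda^\circ\cdot y^\lambda\le h(\lambda^\circ).$$
So the convex function $h$ attains its maximum on the relatively open convex set $\Lambda$. It must therefore equal a constant $\sigma$.

For each $\lambda$, the linear function $\lambda'\mapsto\lambda'\cdot y^\lambda$ is at most $\sigma$ on $\Lambda$ and equals $\sigma$ at $\lambda$. It is therefore constant too. Letting $\lambda'\to e_g/q_g$ shows that $y^\lambda=\sigma q$.

Feasibility gives $\sigma\le\tau(D)$, and we saw that $\sigma=\rho(\lambda)\ge\tau(D)$. So every firm chooses $\tau(D)q$ at every dataset $D$. It therefore chooses the EO outcome from every menu. ∎

### Proof of Proposition 6

Let $Z(D)$ be the compact convex set of pairs $(y,f)$ produced by decision rules at $D$, ignoring capacity. Each $o(\tau)$ uses exactly $C$ seats, and $o(C)\in Z(D)$. Let $\tau^*\le\tau(D)$ be the largest $\tau$ with $o(\tau)\in Z(D)$. Every firm strictly prefers a higher $\tau$, so equalized odds guarantees $\Psi(\tau^*q)$.

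Take $\tau\in(\tau^*,\bar\tau)$. We claim that no pair in $Z(D)$ has $y\ge\tau q$ and $f\le\varphi(\tau)(p-q)$. Suppose that one did. In each group, its false and true positive rates $(\varphi',\tau')$ would satisfy
$$\varphi'\le\varphi(\tau)\le\tau\le\tau'.$$
Then $(\varphi(\tau),\tau)$ lies in the convex hull of $(0,0)$, $(\varphi',\tau')$ and $(1,1)$. Mixing the rule, group by group, with admitting no one and admitting everyone would produce $o(\tau)$. This contradicts $\tau>\tau^*$.

Apply the separation argument to the coordinates $(y,-f)$. It gives $\lambda,\kappa\gg0$ that strictly prefer $o(\tau)$ to every pair in $Z(D)$. From the menu $\{D,T_\tau\}$, this firm chooses $o(\tau)$. So the guarantee of the given regulation is at most $\Psi(\tau q)$. Now let $\tau$ decrease to $\tau^*$. ∎

### Proof of Proposition 7

Let $U(y)=\bar\lambda\cdot y$. Direct calculation gives
$$U(y)=\frac{U(q)}{Q}\,|y|+(\bar\lambda_0-\bar\lambda_1)\frac{q_0q_1}{Q}\,\Delta(y).\tag{1}$$
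Let $d(D)$ and $n(D)$ be choices of the discriminator and the neutral firm from $\{D\}$ under $R$. With the convention $\sup\emptyset=0$, define
$$h(u)=\inf_{\varepsilon>0}\ \sup\{U(d(D)):|d(D)|\le u+\varepsilon\},\qquad L=\{y\in[0,q]:U(y)\le h(|y|)\}.$$
The function $h$ is nondecreasing and right-continuous, so $L$ is closed. By (1), $L$ has the form $\{\Delta(y)\le c(|y|)\}$.

Clearly $d(D)\in L$. Also $n(D)\in L$, because $U(n(D))\le U(d(D))$ and $|d(D)|\le|n(D)|$. Let $R'(D)=L\cap S(D)$.

The neutral firm's guarantee at $D$ under $R$ is $|n(D)|$. Since $n(D)\in R'(D)$, its guarantee under $R'$ is at least as large.

Let $v$ be the discriminator's guarantee at $D$ under $R$. Let $y$ be its choice under $R'$ from any menu containing $D$. Then $U(y)\ge U(d(D))$, and there are two cases.

- If $U(y)=U(d(D))$, the tie-breaking rule gives $|y|\ge|d(D)|\ge v$.
- If $U(y)>U(d(D))$, then $h(|y|)>U(d(D))\ge0$. So for each $\varepsilon>0$, some $D'$ has $U(d(D'))>U(d(D))$ and $|d(D')|\le|y|+\varepsilon$. Under $R$, the discriminator chooses $D'$ from $\{D,D'\}$. Hence $v\le|y|+\varepsilon$.

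In both cases $|y|\ge v$. ∎

### Proof of Proposition 8

Fix a menu, and let $y$ be optimal for both types. Put $\sigma=|y|/Q$ and $\bar\sigma=U(y)/U(q)$, with $U$ as in the previous proof. Both are at least $C$, because the lottery is permitted, and $\sigma<\bar\tau$.

Suppose that $\sigma\ne\bar\sigma$. Choose $\tau<\bar\tau$ strictly between them, and add $T_\tau$ to the menu. For the type with the smaller of the two numbers, $\tau q$ is now the unique optimal outcome. The other type strictly prefers $y$ to $\tau q$. No outcome is then optimal for both, a contradiction.

Hence $\sigma=\bar\sigma$, and (1) gives $\Delta(y)=0$. So $y=\sigma q$ is feasible at some dataset $D$ on the menu, and $\sigma\le\tau(D)$. By Proposition 1, $y$ is at most the EO outcome.

Finally, EO respects unbiased tests and permits $Cq$, and it eliminates discrimination by Proposition 1. ∎

## B The Assumptions of Proposition 3 Cannot Be Dropped

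In both examples the planner is utilitarian.

### B.1 Wasteful regulations

Take $p$, $q$ and $C$ from Example 1, and let
$$R(D)=\{0\}\cup\{y\in S(D):|y|\ge0.08\}.$$
Let $D^g$ flag a mass $0.1$ of group $g$ with $\theta=0.8$ and reveal nothing else. Every firm prefers any nonzero outcome to $0$, so $V_R(D^g)=0.08$.

The only outcome in $S(D^g)$ with welfare at least $0.08$ is $0.08\,e_g$. No path contains both $0.08\,e_0$ and $0.08\,e_1$, so no opportunity constraint dominates $R$. This regulation does better by threatening to leave every seat empty.

### B.2 Three groups

Measure masses in hundredths. There are groups $1,2,3$, with $p_g=100/3$, $q_g=5$ and $C=6$. Let
$$a=(1,1,1),\qquad a'=(2,1,1),\qquad a''=(1,2,1),\qquad b=(2,2,0).$$
Define three datasets. In each, everyone not flagged has $\theta<1/2$.

- $D^1$ flags mass $2$ in each group with $\theta=1/2$. Welfare is maximized only at $a$, where it equals $3$.
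- $D^2$ flags mass $8/3$ of group 1 and mass $4/3$ of group 2 with $\theta=3/4$. It flags a further mass $2$ in each of groups 2 and 3 with $\theta=1/2$. Welfare is maximized exactly on the segment $[a',b]$, where it equals $4$.
- $D^3$ is $D^2$ with groups 1 and 2 exchanged. Welfare is maximized exactly on $[a'',b]$.

Let $R(D^1)=\{a\}$, $R(D^2)=\{a',b\}$ and $R(D^3)=\{a'',b\}$. At any other dataset, let $R$ permit one efficient outcome on the broken line from $0$ through $a$ and $b$ to $q$. Such an outcome exists by continuity, so $R$ is non-wasteful.

Permitted outcomes with welfare below $3$ lie on $[0,a)$, and every firm strictly prefers $a$ to them. So $V_R(D^1)=3$.

Permitted outcomes with welfare below $4$ lie on $[0,a]\cup[a,b)$. Since $a'\ge a$ and $a'\ne a$, every firm strictly prefers one of $a'$ and $b$ to each of them. So $V_R(D^2)=4$, and likewise $V_R(D^3)=4$.

A dominating path would have to contain $a$. Its point of welfare $4$ would have to lie in $[a',b]\cap[a'',b]=\{b\}$. But $a$ and $b$ are not ordered, so no such path exists.
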